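\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{The Circuit Size of Calibrating the Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\'ebert-Johnson, Kim, Reingold and Rothblum showed that, whatever the true
probabilities are, a predictor of circuit size $O(s/\alpha^4\gamma)$ can be
calibrated to accuracy $\alpha$ on all sets of density $\gamma$ that have
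circuits of size $s$. We determine how far this bound can be improved.

For the guarantee that their construction provides,
$(\alpha,\lambda)$-multicalibration, it cannot be improved. We prove an
unconditional lower bound of $\Omega(s/\alpha^3\lambda\gamma)$, which matches
the construction up to a constant factor and is $\Omega(s/\alpha^4\gamma)$ at
$\lambda=\alpha$. The hardest instances occur at one critical population size.
Once the population is a constant factor larger, the optimal circuit size
\emph{falls} to $\tilde\Theta(s/\alpha^3\gamma)$. This is still a factor
$1/\alpha$ above the cost of accuracy in expectation. For the weaker notion of
$\alpha$-multicalibration, we show that the optimal size is $s/\alpha^2\gamma$
up to a factor $\log(1/\alpha)$.
\end{abstract}

\section{Introduction}

A multicalibrated predictor satisfies exponentially many constraints, one for
each simple set of individuals and each predicted value. The first theorem of
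H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR} says that such a
predictor can nonetheless be small. If the sets have density at least $\gamma$
and circuits of size $s$, then size $O(s/\alpha^4\gamma)$ suffices for
accuracy $\alpha$.

Asking only that the predictions be right on average over each set costs
$O(s/\alpha^2\gamma)$ \cite{TTV,HKRR}. The two extra powers of $1/\alpha$ arise
because the construction may spend a whole copy of a set's circuit to repair a
tiny part of that set. This looks wasteful. We ask whether a cleverer circuit,
built in any way at all, can avoid the expense.

\subsection{Two notions of multicalibration}

The answer depends on a distinction made in \cite{HKRR}. Divide $[0,1]$ into
intervals of length $\lambda$. A \emph{category} of a set $S$ consists of the
members of $S$ whose predictions fall in one interval. A predictor is
\emph{$(\alpha,\lambda)$-multicalibrated} if its average error is at most
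$\alpha$ on every category with at least $\alpha\lambda|S|$ members. The
algorithm of \cite{HKRR} achieves this with size $O(s/\alpha^3\lambda\gamma)$.

Taking $\lambda=\Theta(\alpha)$ and rounding the predictions gives
\emph{$\alpha$-multicalibration}, the notion in which their Theorem~1 is stated.
It allows an arbitrary $\alpha$-fraction of each set to be discarded before
calibration is checked. We will see that the two notions have polynomially
different costs.

\subsection{Our Results}

The population is $\X=\{0,1\}^n$, with $N=2^n$. We protect the collection
$\C_{s,\gamma}$ of \emph{all} sets of density at least $\gamma$ that have
circuits of size at most $s$. Throughout, $\alpha,\lambda,\gamma$ are below a
sufficiently small absolute constant, $1/\lambda$ is an integer, and
$s\ge\max\{n,(\alpha\lambda\gamma)^{-2}\}$. The critical population size is
\[
N_*=\frac{s\log s}{\alpha^3\lambda\gamma}.
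\]
Below it, a multicalibrated predictor can do little better than store a table.

\begin{result}\label{res:small}
There is an absolute constant $c>0$ with the following property. If
$2s\le N\le cN_*$, then for some true probabilities $p^*:\X\to\{0,\frac12,1\}$,
every predictor that is $(\alpha,\lambda)$-multicalibrated on $\C_{s,\gamma}$
has circuit size $\Omega(N/\log N)$. For the largest such $N$, this is
$\Omega(s/\alpha^3\lambda\gamma)$.
\end{result}

Thus the construction of \cite{HKRR} is optimal up to a constant factor, in all
four parameters at once. The theorem uses no complexity assumption and does not
restrict how the predictor is built.

One might expect more individuals to make the problem harder. The opposite
happens.

\begin{result}\label{res:large}
There is an absolute constant $C$ with the following property. If $N\ge CN_*$,
then for every $p^*:\X\to[0,1]$ some predictor of size
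\[
\frac{s}{\alpha^3\gamma}\cdot\polylog\frac1{\alpha\lambda\gamma}
\;+\;s\cdot\polylog(s)
\]
is $(\alpha,\lambda)$-multicalibrated on $\C_{s,\gamma}$. For some $p^*$, size
$\Omega(s/\alpha^3\gamma)$ is necessary. For randomized predictors, the upper
bound holds for all $N$ and the lower bound for all $N\ge\lambda N_*$.
\end{result}

So as $N$ grows from $cN_*$ to $CN_*$, the worst-case size drops by a factor
$1/\lambda$, up to logarithms. Just below $cN_*$, the same factor separates
deterministic from randomized predictors. Here $N$ counts distinct inputs to the
predictor. Replicating each feature vector many times does not affect
Theorem~\ref{res:small}.

Our last result settles the weaker notion.

\begin{result}\label{res:weak}
For every $p^*$, some predictor of size $O(s\log(1/\alpha)/\alpha^2\gamma)$ is
$\alpha$-multicalibrated on $\C_{s,\gamma}$. If
$N\ge s\log s/\alpha^2\gamma$, then size $\Omega(s/\alpha^2\gamma)$ is necessary
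for some $p^*$, even for accuracy in expectation.
\end{result}

The table summarizes the bounds, with $\tilde\Theta$ hiding powers of $\log s$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
Guarantee & Size from \cite{HKRR} & Optimal size\\\hline
accuracy in expectation & $O(s/\alpha^2\gamma)$ & $\Theta(s/\alpha^2\gamma)$\\
$\alpha$-multicalibration & $O(s/\alpha^4\gamma)$ & $\tilde\Theta(s/\alpha^2\gamma)$\\
$(\alpha,\lambda)$-multicalibration, $N\ge CN_*$ & $O(s/\alpha^3\lambda\gamma)$ & $\tilde\Theta(s/\alpha^3\gamma)$\\
$(\alpha,\lambda)$-multicalibration, worst $N$ & $O(s/\alpha^3\lambda\gamma)$ & $\Theta(s/\alpha^3\lambda\gamma)$
\end{tabular}
\end{center}
These results concern representation. In particular, we do not give an efficient
algorithm for learning the predictor of Theorem~\ref{res:large}.

\subsection{Related work}

\paragraph{Regularity and hardcore lemmas}
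Accuracy in expectation is the guarantee of the regularity lemma of Trevisan,
Tulsiani and Vadhan \cite{TTV}. Its quadratic overhead is necessary for
black-box simulators \cite{CCL}. For the related hardcore lemma \cite{Imp},
Blanc, Hayderi, Koch and Tan \cite{BHKT} proved unconditionally that a quadratic
overhead is necessary. Kumar \cite{Kum} simplified and extended this using the
approximating circuits of Andreev, Clementi and Rolim \cite{ACR}. These are the
closest precedents for our lower bounds. Lemma~\ref{lem:sets} is a sparse version
of the construction in \cite{ACR,Kum}, and the lower bound in
Theorem~\ref{res:weak} is a direct adaptation of their argument. What is new in
Theorems~\ref{res:small} and~\ref{res:large} is that calibration forces an
overhead beyond quadratic.

\paragraph{The cost of multicalibration}
The gap between the known circuit bounds for multicalibration and for accuracy
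in expectation matters in complexity theory \cite{CDV}, and has motivated
cheaper substitutes \cite{CGKR,DT}. Recent lower bounds concern sample complexity
\cite{CLNR} or the number of rounds of a particular algorithm \cite{CGKRST}. We
know of no earlier lower bound separating the two notions in circuit size. Those
papers do not measure error relative to the size of each category of each set,
and we do not claim our lower bounds for their definitions. Noarov and Roth
\cite{NR} show that deterministic predictors attain the optimal sample complexity
for expected calibration error. This contrasts with the gap in size found here.

\paragraph{Ideas used in the upper bounds}
Deducing multicalibration from optimality against slightly larger circuits is an
idea of B{\l}asiok, Gopalan, Hu, Kalai and Nakkiran \cite{BGHKN}. The weights in
Section~\ref{sec:upper} play the role of a hardcore measure \cite{Imp}. In
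Section~\ref{sec:weak} we update all categories in one round, which is standard
(see \cite{GHKRS}). We also predict a spread along with each mean, in the spirit
of \cite{JLPRV}.

\subsection{Our Techniques}

\paragraph{Lower bounds}
A circuit of size $s$ stores about $t=s\log s$ bits. With them it can split any
$m$ individuals with large errors into two parts whose total errors differ by
$\sqrt{tm}$. This violates accuracy $\alpha$ when $m\ll t/\alpha^2$, so we want
a protected category that is as small as possible. We take a very sparse sample
and pad it to density $\gamma$ with individuals whose true probability is $0$.
Calibration itself keeps the padding out of the categories we attack. The
sampling rate can then be tuned so that a chosen category has
$m\approx\alpha\lambda\gamma N$ members, however large the corresponding level
set of the predictor is.

\paragraph{Spreading predictions}
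This attack weakens if each individual's prediction is spread at random over
many intervals. Adding noise would destroy calibration, so we use two predictors
instead: a coarse one $p$ and a better one $q$. Where $q$ is far from $p$, we
output a value $g$ near $p$ with probability proportional to a weight divided by
$|q-g|$. The contribution of the residual $q-g$ is then the same for every $g$,
and a single correction to the weights serves all these values together. We
choose $q$ and the correction by maximizing one score, with gates priced
differently for the two. Where $q$ is close to $p$, we repeat at half the scale.
A population larger than $CN_*$ can supply the randomness through a hash function.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:lower} proves all
the lower bounds. Sections~\ref{sec:upper} and~\ref{sec:weak} prove the upper
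bounds of Theorems~\ref{res:large} and~\ref{res:weak}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Predictors and circuits}
Circuits have arbitrary gates of fan-in two, and constants are free. A circuit
for a predictor $x:\X\to[0,1]$ outputs $x_i$ in binary. Its size counts gates and
output wires. Predictors are deterministic unless called \emph{randomized}, in
which case the circuit also reads uniform coins. Logarithms are base two, and
powers of two may have negative exponents.

\paragraph{Calibration}
For $S\subseteq\X$ and $J\subseteq[0,1]$, put
\[
\mu(S)=\Pr[i\in S],\qquad \mu(S,J)=\Pr[i\in S,\ x_i\in J],\qquad
\err(S,J)=\E\big[(p_i^*-x_i)\one\{i\in S,\ x_i\in J\}\big].
\]
Probabilities are over a uniform $i$ and any coins. The \emph{$\lambda$-intervals}
are $[0,\lambda),[\lambda,2\lambda),\dots,[1-\lambda,1]$.

\begin{definition}[\cite{HKRR}]
Let $\C$ be a collection of subsets of $\X$. On $\C$, a predictor $x$ is
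\begin{itemize}
\item \emph{$\alpha$-multi-AE} (accurate in expectation) if
$|\err(S,[0,1])|\le\alpha\mu(S)$ for all $S\in\C$;
\item \emph{$(\alpha,\lambda)$-multicalibrated} if $|\err(S,J)|\le\alpha\mu(S,J)$
for all $S\in\C$ and all $\lambda$-intervals $J$ with
$\mu(S,J)\ge\alpha\lambda\mu(S)$;
\item \emph{$\alpha$-multicalibrated} if every $S\in\C$ has a subset $S'$ with
$|S'|\ge(1-\alpha)|S|$ such that, on each nonempty set $\{i\in S':x_i=v\}$, the
average of $p^*$ is within $\alpha$ of $v$.
\end{itemize}
\end{definition}
An $\alpha$-multicalibrated predictor is $2\alpha$-multi-AE.

\paragraph{Tools}
Every Boolean function of $\ell$ bits has a circuit of size $O(2^\ell/\ell)$
\cite{Lup}. A random polynomial of degree less than $r$ over
$\mathbb F_{2^\ell}$ has uniform, $r$-wise independent values and a circuit of
size $O(r\ell^2)$. If $r\ge4$ is even and $Y$ is a sum of $r$-wise independent
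variables in $[0,1]$, then for all $a>0$ \cite[Lemma~2.3]{BR},
\begin{equation}\label{eq:BR}
\Pr\big[|Y-\E Y|\ge a\big]\le 8\left(\frac{r\,\E Y+r^2}{a^2}\right)^{r/2}.
\end{equation}

\section{Lower bounds on the size of multicalibrated predictors}\label{sec:lower}

All three lower bounds use the same instance, at different sizes. Put
$t=s\log s$. Let $Z=\{0,1\}^k$ and $M=2^k$, where $s\le M\le\min\{s^3,N/2\}$.
Since $N_*\le s^{5/2}\log s$, the bound $M\le s^3$ will always hold.

Write an individual as $(d,z,w)$, with $d\in\{0,1\}$ and $z\in Z$. The string $w$
holds the remaining input bits and the predictor's coins, if any. For
$\chi:Z\to\{\pm1\}$, set
\[
p^*(0,z,w)=0,\qquad p^*(1,z,w)=\tfrac34+\tfrac14\chi(z).
\]
Let $R$ be a subcube of $\{d=0\}$ with $\gamma\le\mu(R)<2\gamma$. For
$U\subseteq Z$, let $\hat U$ be the set of individuals with $d=1$ and $z\in U$.
For a function $e$ on $Z$, write $e(U)=\sum_{z\in U}e(z)$ and
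$\|e\|^2=\sum_z e(z)^2$.

\begin{claim}\label{claim:hard}
There are a constant $c_0>0$ and a choice of $\chi$ such that every randomized
predictor $x$ of size at most $c_0M/k$ satisfies $\|\bar e\|\ge\sqrt M/5$, where
$\bar e(z)=\E_w[(p^*-x)(1,z,w)]$.
\end{claim}
\begin{proof}
Let $\bar x(z)=\E_w[x(1,z,w)]$. Then
$\sum_z\chi(z)\bar e(z)=M/4+\sum_z\chi(z)(\frac34-\bar x(z))$. For fixed $\bar x$
and uniform $\chi$, Hoeffding's inequality shows that this is below $M/5$ with
probability at most $e^{-M/800}$. A circuit of size $r$ reads at most $2r$ bits
of $w$, and renaming them does not change $\bar x$. So these circuits give at
most $(r+k)^{O(r)}$ functions $\bar x$. For $r=c_0M/k$ a union bound applies, and
Cauchy--Schwarz finishes the proof.
\end{proof}

Fix this $\chi$, and call a predictor \emph{small} if its size is at most
$c_0M/k$. The next lemma provides sets that expose the errors of a small
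predictor. We prove it in Section~\ref{sec:sets}.

\begin{lemma}\label{lem:sets}
Let $\J$ be a nonempty finite set, and let $\pi_J:Z\to[0,1]$ for $J\in\J$ satisfy
$\pi:=\sum_J\pi_J\le1$. Let $e:Z\to[-1,1]$, let $\rho\le1/2$ be a power of two,
and put $m=\rho\,\pi(Z)$. Suppose that $\|e\|^2\ge\pi(Z)/400$ and that
$\rho\,\pi_J(Z)\ge400|\J|$ for every $J$. Then there are disjoint sets
$P,A^+,A^-\subseteq Z$, with union $U$, such that $P\cup A^+$ and $P\cup A^-$
have circuits of size at most $s/2$, and
\begin{enumerate}
\item[(a)] $|U|\le128\rho M$ and $\pi(U)\le128m$;
\item[(b)] $\pi_J(P)\ge\rho\,\pi_J(Z)/2$ for every $J\in\J$;
\item[(c)] $e(A^+)-e(A^-)\ge c_1\min\{m,\sqrt{tm}\}$, for an absolute constant $c_1>0$.
\end{enumerate}
\end{lemma}

Given these sets, we will test the predictor on
\[
S^\pm=R\cup\hat P\cup\hat A^\pm .
\]
Both belong to $\C_{s,\gamma}$, and (a) gives $\mu(S^\pm)\le2\gamma+64\rho$.

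\subsection{$\alpha$-multi-AE predictors}

As a warm-up, we prove the lower bound of Theorem~\ref{res:weak}. Suppose that
$x$ is small and $2\alpha$-multi-AE. Apply Lemma~\ref{lem:sets} with the single
function $\pi\equiv1$, with $e=\bar e$, and with $\rho\in[\gamma,2\gamma)$. Its
hypotheses hold by Claim~\ref{claim:hard} and $\gamma M\ge400$. Since
$\mu(S^\pm)\le66\rho$,
\[
e(A^+)-e(A^-)=2M\big(\err(S^+,[0,1])-\err(S^-,[0,1])\big)\le528\alpha m .
\]
As $\alpha$ is small, (c) forces $t=O(\alpha^2m)=O(\alpha^2\gamma M)$. This is
false if $M$ is a sufficiently small constant multiple of $t/\alpha^2\gamma$.
For that $M$, every $2\alpha$-multi-AE predictor, and hence every
$\alpha$-multicalibrated one, has size greater than
$c_0M/k=\Omega(s/\alpha^2\gamma)$. Here we used $k\le3\log s$.

\subsection{$(\alpha,\lambda)$-multicalibrated predictors}

Now let $x$ be $(\alpha,\lambda)$-multicalibrated on $\C_{s,\gamma}$. For each
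$\lambda$-interval $J$, define
\[
\pi_J(z)=\Pr_w[x(1,z,w)\in J],\qquad
e_J(z)=\E_w\big[(p^*-x)(1,z,w)\cdot\one\{x(1,z,w)\in J\}\big].
\]
Then $\mu(\hat U,J)=\pi_J(U)/2M$ and $\err(\hat U,J)=e_J(U)/2M$.

Call $J$ \emph{high} if $J\subseteq[1/8,1]$, and \emph{low} otherwise. A
prediction in a high interval exceeds $p^*$ on $R$ by at least $1/8$. A
prediction in a low interval falls short of $p^*$ on $\hat Z$ by at least $1/4$.
Both $R$ and $\hat Z$ lie in $\C_{s,\gamma}$, so these categories must be too
small to be protected:
\begin{equation}\label{eq:padding}
\mu(R,J)<2\alpha\lambda\gamma\quad\text{for high }J,\qquad
\pi_J(Z)<\alpha\lambda M\quad\text{for low }J.
\end{equation}

\begin{lemma}\label{lem:attack}
Let $\beta\ge\lambda/100$, and let $\J$ be a nonempty set of high intervals, each
with $\pi_J(Z)\ge\beta M$. Put $\pi=\sum_{J\in\J}\pi_J$ and
$e=\sum_{J\in\J}e_J$. If $\|e\|^2\ge\pi(Z)/400$, then
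\[
\alpha^3\lambda\gamma\cdot\pi(Z)/\beta\ \ge\ c_2t
\]
for an absolute constant $c_2\in(0,1)$.
\end{lemma}
\begin{proof}
Let $\rho$ be the power of two in
$[16\alpha\lambda\gamma/\beta,\,32\alpha\lambda\gamma/\beta)$. Then
$\rho\le3200\alpha\gamma$. Also
$\rho\,\pi_J(Z)\ge16\alpha\lambda\gamma M\ge400/\lambda$, because
$M\ge(\alpha\lambda\gamma)^{-2}$. So Lemma~\ref{lem:sets} applies, and
$\mu(S^\pm)\le2\gamma+64\rho\le4\gamma$.

Fix $J\in\J$. By (b),
\[
\mu(S^\pm,J)\ \ge\ \frac{\pi_J(P)}{2M}\ \ge\ \frac{\rho\beta}4\ \ge\
4\alpha\lambda\gamma\ \ge\ \alpha\lambda\mu(S^\pm),
\]
so both categories are protected. By \eqref{eq:padding}, $R$ contributes less to
them than $\hat P$ does, which gives $\mu(S^\pm,J)\le\pi_J(U)/M$. Therefore
\[
e_J(A^+)-e_J(A^-)=2M\big(\err(S^+,J)-\err(S^-,J)\big)\le4\alpha\,\pi_J(U).
\]
Summing over $\J$ and using (a) gives $e(A^+)-e(A^-)\le512\alpha m$. By (c), and
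since $\alpha$ is small, $t=O(\alpha^2m)$. Finally,
$m\le32\alpha\lambda\gamma\,\pi(Z)/\beta$.
\end{proof}

Let $\J_0$ be the set of high intervals with $\pi_J(Z)\ge\lambda M/100$. By
\eqref{eq:padding},
\begin{equation}\label{eq:rest}
\sum_{J\notin\J_0}\pi_J(Z)\le M/100 .
\end{equation}
The two remaining bounds differ in whether we attack one interval of $\J_0$ or
all of them.

\begin{proof}[Proof of Theorem~\ref{res:small}]
Take $c=c_2$ and $M=N/2$, and suppose that $x$ is small and deterministic. Then
$w$ is empty, so each $\pi_J$ is an indicator function and $e_J=\pi_J\bar e$.
By Claim~\ref{claim:hard} and \eqref{eq:rest},
\[
\sum_{J\in\J_0}\|e_J\|^2\ \ge\ \frac M{25}-\frac M{100}\ \ge\
\frac1{400}\sum_{J\in\J_0}\pi_J(Z).
\]
So some $J\in\J_0$ has $\|e_J\|^2\ge\pi_J(Z)/400$. Lemma~\ref{lem:attack} with
$\J=\{J\}$ and $\beta=\pi_J(Z)/M$ gives $M\ge c_2N_*$, a contradiction. Thus $x$
has size $\Omega(N/\log N)$. For the largest admissible $N$ we have
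$N>cN_*/2$ and $\log N=O(\log s)$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{res:large}]
Let $N\ge\lambda N_*$, and let $M$ be the largest power of two less than
$c_2\lambda N_*/100$. Suppose that $x$ is small and possibly randomized. Take
$\J=\J_0$ and $\beta=\lambda/100$. Pointwise, $|\bar e-e|\le1-\pi\le1$, so
\eqref{eq:rest} gives $\|\bar e-e\|^2\le M/100$. With Claim~\ref{claim:hard}, this
yields $\|e\|\ge\sqrt M/10$. Lemma~\ref{lem:attack} now gives
$100\alpha^3\gamma M\ge c_2t$, contradicting the choice of $M$. Thus $x$ has size
greater than $c_0M/k=\Omega(s/\alpha^3\gamma)$.
\end{proof}

\subsection{Sparse sets that correlate with the error}\label{sec:sets}

Following \cite{ACR,Kum}, we scramble signs with a $4$-wise independent function,
apply the fourth moment method \cite{Ber}, and store one correcting bit per bucket.

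\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Choose a constant $c'>0$ such that every function of $\ell$ bits with
$2^\ell\le c't$ has a circuit of size $s/4$. Let $\ell\ge0$ be the largest
integer with $2^\ell\le\min\{c't,m/400\}$. Take a uniform $4$-wise independent
function
\[
(H_1,H_2,H_3):Z\to\{0,\dots,1/\rho-1\}\times\{0,1\}^\ell\times\{\pm1\}.
\]
It has at most $2k+1$ output bits, so its circuit has size $O(k^2)=O(\log^2s)$.
Put $P=\{H_1=0\}$, $A=\{H_1=1\}$ and $U=P\cup A$. For $j\in\{0,1\}^\ell$, let
\[
Y_j=\sum_{z\in A:\,H_2(z)=j}H_3(z)e(z).
\]
Each $Y_j$ has second moment $V=\rho2^{-\ell}\|e\|^2\ge2^{-\ell}m/400\ge1$ and
fourth moment at most $V+3V^2\le4V^2$. H\"older's inequality gives
$\E|Y_j|\ge\sqrt V/2$. The sum $D=\sum_j|Y_j|$ therefore has
$\E D\ge2^\ell\sqrt V/2$ and $\E D^2\le4^\ell V$. By the Paley--Zygmund
inequality, with probability at least $1/16$,
\[
D\ \ge\ 2^\ell\sqrt V/4\ \ge\ \sqrt{2^\ell m}/80\ \ge\ c_1\min\{m,\sqrt{tm}\}.
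\]
By Markov's inequality, each bound in (a) fails with probability at most $1/64$.
By Chebyshev's inequality, (b) fails with probability at most
$\sum_J4/(\rho\,\pi_J(Z))\le1/100$. These add up to less than $1/16$, so we can
fix a function for which all the events hold. Set
\[
A^\pm=\{z\in A:\ H_3(z)\,\sgn(Y_{H_2(z)})=\pm1\},
\]
with $\sgn(0)=1$. Then $e(A^+)-e(A^-)=D$. The map $j\mapsto\sgn(Y_j)$ costs at
most $s/4$ gates, so $P\cup A^\pm$ costs at most $s/2$.
\end{proof}

\section{Smaller predictors for large populations}\label{sec:upper}

A \emph{$\C$-circuit} is a Boolean circuit that sees the individual $i$ only
through gates returning $\one\{i\in S\}$ for $S\in\C$. Each of these counts as one
gate. We prove the following statement, which holds for an arbitrary collection.

\begin{theorem}\label{thm:rand}
For every $\C$ and $p^*$, there is a randomized $\C$-circuit with
$\polylog(1/\alpha\lambda\gamma)/\alpha^3\gamma$ gates and
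$\polylog(1/\alpha\lambda\gamma)$ coins whose output satisfies
\[
|\err(S,J)|\le\frac\alpha4\big(\mu(S,J)+\alpha\lambda\gamma\big)
\]
for all $S\in\C$ and all $\lambda$-intervals $J$.
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{res:large}]
Take $\C=\C_{s,\gamma}$ and replace each membership gate by a circuit of size
$s$. A protected category has $\mu(S,J)\ge\alpha\lambda\gamma$, so this proves the
randomized statement.

To remove the coins, choose an even $r=O(s\log s)$ with $2^r>16|\C|/\lambda$. Let
$M$ be the least power of two that is at least $2^{13}r/\alpha^3\lambda\gamma$.
For a suitable $C$ we have $M\le CN_*\le N$. Replace the coins by an $r$-wise
independent function of the first $\log M$ bits of $i$. This adds
$s\cdot\polylog(s)$ gates.

Fix $S$ and $J$. Write $\mu,\err$ for the original quantities and $\mu',\err'$
for the new ones, and put $\Delta=\mu+\alpha\lambda\gamma$. Each of $M\mu'$ and
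$M(\mu'+\err')/2$ is a sum of $M$ variables in $[0,1]$ that are $r$-wise
independent, and each has mean at most $M\Delta$. By \eqref{eq:BR}, each deviates
from its mean by $\alpha\Delta M/32$ or more with probability at most
$8\cdot2^{-r}$. So some choice of the function gives, for all $S$ and $J$,
\[
|\mu'-\mu|\le\alpha\Delta/32,\qquad|\err'-\err|\le3\alpha\Delta/32 .
\]
If $\mu'\ge\alpha\lambda\gamma$, then $\Delta\le2\mu'+\Delta/32$. In that case
$|\err'|\le\frac{11}{32}\alpha\Delta\le\frac{22}{31}\alpha\mu'$, as required.
\end{proof}

\subsection{Partial predictors}

Write $y=p^*$. Let $\eps$ be the power of two in $(\alpha/480,\alpha/240]$, and let
$\eta=c_3\alpha\gamma/\log(1/\eps)$ for a small constant $c_3$. Let $\nu$ be the
largest power of two that is at most $\eps^2\eta\lambda$, and put
$L=\log(1/\nu)$. The \emph{grid} is $\{0,\nu,2\nu,\dots,1-\nu\}$.

A \emph{partial predictor} is a randomized $\C$-circuit that either outputs a
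grid point or abstains. Let $i$ now be drawn from an arbitrary distribution $\D$.
The \emph{coverage} of a partial predictor is the probability that it does not
abstain. It is \emph{valid} if, for all $S\in\C$ and all grid points $g$,
\begin{equation}\label{eq:valid}
|\err(S,\{g\})|\le60\eps\big(\mu(S,\{g\})+\eta\nu\big).
\end{equation}

\begin{lemma}\label{lem:partial}
For every $\D$ there is a valid partial predictor with coverage
$\Omega(1/\log(1/\eps))$, with $L^{O(1)}/\eps^2\eta$ gates and $O(L)$ coins.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Run a sequence of partial predictors with independent coins, and return the first
output. Choose the $j$th by Lemma~\ref{lem:partial}, for the distribution of $i$
conditioned on all earlier ones abstaining. Let $w_j$ be the probability of this
condition. Then $\sum_jw_j=O(\log(1/\eps))$. After $O(L^2)$ rounds we have
$w_j\le\nu$, and we output $0$ in the remaining cases.

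Multiply \eqref{eq:valid} by $w_j$. Sum over $j$ and over the at most
$2\lambda/\nu$ grid points in $J$. This gives
\[
|\err(S,J)|\le60\eps\,\mu(S,J)+O\big(\eps\log(1/\eps)\,\eta\lambda\big)+\nu,
\]
which is the required bound when $c_3$ is small.
\end{proof}

\subsection{Descending through the scales}

\paragraph{Conventions}
Fix $\D$, and write $\E_W[\,\cdot\,]=\E[\one_W\,\cdot\,]$. Circuits store numbers
with a sign and $5L$ fractional bits. A circuit \emph{computes} a function if the
function's value appears on its wires, and \emph{approximates} it if this holds
up to error $\nu^5$. A \emph{$k$-extension} of a $\C$-circuit adds at most $k$
gates, which may read all existing wires. All circuits here are deterministic,
except for the final sampling step of a partial predictor.

Below we evaluate a few fixed formulas, and invert one by binary search. They
involve arithmetic, comparisons, logarithms and at most one membership gate, and
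their denominators are at least $\nu$ in absolute value. Each takes $L^{O(1)}$
gates. Fix $G=L^{O(1)}$ strictly larger than all these counts. Let $K$ be the
power of two in $[2^{14}\log(1/\eps),\,2^{15}\log(1/\eps))$. We use two prices
per gate,
\[
\kappa=\frac{\eps^2\eta}{2^{10}K^2G},\qquad\kappa'=64K\kappa .
\]
Since $\eps$ is small, $\kappa\ge\nu^2$. The \emph{scales} are
$\delta=1,\frac12,\dots,\eps/K$. There are $T\le2\log(1/\eps)$ of them, and each
is at least $2\nu$.

\begin{definition}
Let $\Gamma$ be a $\C$-circuit that computes a set $W$ and a function
$p:\X\to[0,1]$. The triple $(\Gamma,W,p)$ is \emph{$\delta$-stable} if, for all
$k$, every $f:\X\to[-1,1]$ computed by a $k$-extension of $\Gamma$ satisfies
$\E_W[f(y-p)]\le\delta+\kappa'k$.
\end{definition}

\begin{lemma}\label{lem:stage}
Let $\delta$ be a scale, let $B=K\delta$, and let $(\Gamma,W,p)$ be
$\delta$-stable. Then some $O(L/\kappa)$-extension $\Gamma^+$ of $\Gamma$
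computes a set $W^+\subseteq W$ and a function $q:\X\to[0,1]$ with the following
properties.
\begin{enumerate}
\item[(i)] If a $k$-extension of $\Gamma^+$ approximates $v:\X\to[-1,1]$, then
\[
\E_{W^+}[v(y-q)]\le14B\,\E_{W^+}[v^2]+\kappa(k+3G).
\]
\item[(ii)] Adding $O(G)$ gates and $O(L)$ coins to $\Gamma^+$ gives a valid
partial predictor with coverage at least
$\frac1{24}\big(\Pr[W\setminus W^+]-2^{12}/K\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:partial}]
The empty circuit with $W=\X$ and $p=0$ is $1$-stable. Applying (i) to
$v=f/(64K)$ gives
\[
\E_{W^+}[f(y-q)]\le\tfrac{14}{64}\delta+192K\kappa G+\kappa'k
\le\delta/2+\kappa'k .
\]
So $(\Gamma^+,W^+,q)$ is $(\delta/2)$-stable, and we can apply
Lemma~\ref{lem:stage} at every scale in turn. This uses
$O(TL/\kappa)=L^{O(1)}/\eps^2\eta$ gates and yields $T$ valid partial predictors.

At the last scale, $B=\eps$. We define one more partial predictor, which covers
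the final set $W^+$. Partition $[0,1]$ into intervals of length $\eps$, and output
a uniform grid point of the interval containing $q_i$. For such an interval $I$,
let $A=W^+\cap S\cap\{q\in I\}$. By (i) with $v=\pm\one_A$, every $g\in I$ satisfies
\[
|\E_A[y-g]|\le15\eps\Pr[A]+4\kappa G .
\]
Multiplying by $\nu/\eps$ proves \eqref{eq:valid}.

The $T$ sets $W\setminus W^+$ and the final $W^+$ partition $\X$. The $T+1$
coverages therefore sum to at least $(1-2^{12}T/K)/24\ge1/48$. Take the partial
predictor with the largest coverage.
\end{proof}

\subsection{Analysis of one scale}

We turn to the proof of Lemma~\ref{lem:stage}.

\paragraph{The score}
For real $u$, define $\omega(u)=(1-\delta/|u|)^2$ if $|u|>\delta$, and
$\omega(u)=0$ otherwise. Put
\[
\theta(u)=\frac{B}{2(|u|+B)},\qquad a(u)=u\,\omega(u),\qquad b(u)=|a(u)|\,\theta(u).
\]
The functions $a$ and $b$ vanish on $[-\delta,\delta]$ and have Lipschitz
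derivatives. For $u>\delta$ we have
\[
a=u-2\delta+\frac{\delta^2}u,\quad
a'=\sqrt\omega\Big(1+\frac\delta u\Big),\quad
|\theta'|\le\frac\theta u,\quad
|\theta''|\le\frac{2\theta}{u^2},\quad
\frac\delta u\le4\theta\le2 .
\]
By symmetry, it follows that for all $u$,
\begin{equation}\label{eq:facts}
|u-a|\le2\delta,\quad 0\le a'\le1,\quad |a'-\omega|\le8\sqrt\omega\,\theta,\quad
|b'|\le3\sqrt\omega\,\theta,\quad 0\le b\le B\omega/2 .
\end{equation}
For $|u|>\delta$ we also get $|a''|\le2/|u|$ and $|b''|\le3/|u|$. For $|u|>B$ we
have $\omega\ge1/4$ and $b\ge B/16$.

Let $\psi_0$ satisfy $\psi_0''(u)=1/(|u|+\delta)$ and $\psi_0(0)=\psi_0'(0)=0$.
For $f\in[-1,1]$, define
\[
\psi(u,f)=\psi_0(u)+\tfrac1{16}\big(f\,a(u)-\tfrac12f^2\,b(u)\big).
\]
The bounds on $a''$ and $b''$ give, for $u\ne\pm\delta$,
\begin{equation}\label{eq:curv}
\frac{1}{2(|u|+\delta)}\le\psi_{uu}(u,f)\le\frac{3}{2(|u|+\delta)} .
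\end{equation}
From now on $u=q-p$. The \emph{score} of a pair $(q,f)$ at an individual is
\[
\Sigma(q,f)=\psi(u,f)+\psi_u(u,f)\,(y-q).
\]
We use three properties of the score.
\begin{itemize}
\item For $q\in[0,1]$, it is $O(L)$ in absolute value.
\item Its derivative in $q$ is $\psi_{uu}(u,f)(y-q)$.
\item With $\tilde a=a+a'(y-q)$ and $\tilde b=b+b'(y-q)$,
\begin{equation}\label{eq:fpart}
\Sigma(q,f)=\Sigma(q,0)+\tfrac1{16}\big(f\tilde a-\tfrac12f^2\tilde b\big).
\end{equation}
\end{itemize}

\paragraph{The optimal circuit}
Consider all ways to add $k_1$ gates to $\Gamma$ and compute $f:\X\to[-1,1]$, and
then to add $k_2$ further gates and compute $q:\X\to[0,1]$. Choose one that
maximizes
\[
\E_W[\Sigma(q,f)]-\kappa'k_1-\kappa k_2 .
\]
The choice $f=0$, $q=p$ has value $0$. Hence a maximizer exists and has
$k_1+k_2=O(L/\kappa)$. Call its circuit $\Gamma^*$. Let $W^+=W\cap\{|u|\le B\}$,
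and let $\Gamma^+$ be a $G$-extension of $\Gamma^*$ that computes $W^+$. We draw
three consequences of optimality.

\begin{claim}[Changing $q$]\label{claim:q}
If a $k$-extension of $\Gamma^*$ approximates $v:\X\to[-1,1]$, then
\[
\E_W[v(y-q)]\le7\,\E_W[v^2(|u|+\delta)]+\kappa(k+G).
\]
\end{claim}
\begin{proof}
By \eqref{eq:curv}, there is a unique real $q'$ with
$\psi_u(q'-p,f)=\psi_u(u,f)+v$, and it satisfies
\[
|v|\ge\frac12\ln\left(1+\frac{|q'-q|}{|u|+\delta}\right).
\]
Thus $|q'-q|\le(e^{2|v|}-1)(|u|+\delta)\le7|v|(|u|+\delta)$, and
\[
\Sigma(q',f)-\Sigma(q,f)=\int_q^{q'}\psi_{uu}(\xi-p,f)(y-\xi)\,d\xi
\ \ge\ v(y-q)-7v^2(|u|+\delta).
\]
Clipping $q'$ to $[0,1]$ cannot lower the score, since $y\in[0,1]$. Binary search
finds the clipped value to within $O(\nu^5)$, using at most $k+G-1$ new gates in
all. The score is $O(1/\delta)$-Lipschitz in $q\in[0,1]$, so rounding loses
$O(\nu^4)\le\kappa$. The new gates are charged at price $\kappa$, and optimality
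gives the claim.
\end{proof}

Part (i) of Lemma~\ref{lem:stage} follows by applying the claim to $\one_{W^+}v$,
because $|u|+\delta\le2B$ on $W^+$.

\begin{claim}[Removing $f$]\label{claim:mass}
$\Pr[i\in W\setminus W^+\text{ and }|f_i|>1/2]\le2^{12}/K$.
\end{claim}
\begin{proof}
We could replace $f$ by $0$, keep $q$, and pay the lower price $\kappa$ for all
$k_1+k_2$ gates. By optimality and \eqref{eq:fpart},
\[
\E_W\big[f\tilde a-\tfrac12f^2\tilde b\big]\ge16(\kappa'-\kappa)k_1\ge\kappa'k_1 .
\]
With $v=f(a'-1)-\frac12f^2b'$, the integrand equals
\[
f(y-p)+f(a-u)+v(y-q)-\tfrac12f^2b .
\]
The first term contributes at most $\delta+\kappa'k_1$, by stability. The second
contributes at most $2\delta$. For the third, note that $|v|\le2$ and
$|u|+\delta\le2$. Claim~\ref{claim:q}, applied to $\delta v/2$, bounds its
contribution by $28\delta+4\kappa G/\delta\le29\delta$. Hence
$\E_W[f^2b]\le64\delta$. On the event in the claim, $f^2b\ge B/64$, so Markov's
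inequality finishes the proof.
\end{proof}

Partition $[0,1]$ into intervals of length $\delta/2$, called \emph{cells}. For a
grid point $g$ in the cell containing $p$, define
\[
h_g=\frac{a-fb}{q-g}\quad\text{if }|u|>\delta,\qquad h_g=0\quad\text{otherwise}.
\]
Here $a-fb=\omega\cdot(u-f|u|\theta)$ and $q-g=u-(g-p)$, with $|g-p|\le\delta/2$.
So when $|f|\le1/2$,
\begin{equation}\label{eq:h}
\omega/2\le h_g\le5\omega/2,\qquad|h_g-\omega|\le5\omega\theta .
\end{equation}

\begin{claim}[Changing $f$]\label{claim:f}
Let $S\in\C$, let $I$ be a cell, and let
$A=W\cap S\cap\{p\in I\}\cap\{|f|\le1/2\}$. For every grid point $g\in I$,
\[
\big|\E_A[h_g(y-g)]\big|\le57\eps\,\E_A[h_g]+17\eps\eta\delta .
\]
\end{claim}
\begin{proof}
Let $\zeta=\eps/(16B)\le1/16$. The set $A$ does not depend on $q$. So we can
replace $f$ by $f\pm\zeta\one_A$ using at most $G$ more gates at price $\kappa'$,
while $q$ is computed from the same wires as before. By optimality and
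\eqref{eq:fpart},
\[
\E_A\big[\pm(\tilde a-f\tilde b)-\tfrac12\zeta\tilde b\big]\le16\kappa'G/\zeta .
\]
The definition of $h_g$ gives
$h_g(y-g)=(\tilde a-f\tilde b)+(h_g-a'+fb')(y-q)$. Therefore
\begin{equation}\label{eq:split}
\pm\E_A[h_g(y-g)]\le16\kappa'G/\zeta+\tfrac12\zeta\,\E_A[b]+\E_W[v(y-q)],
\end{equation}
where $v=\one_A\cdot\big(\pm(h_g-a'+fb')+\frac12\zeta b'\big)$.

By \eqref{eq:facts} and \eqref{eq:h}, $|v|\le16\sqrt\omega\,\theta\,\one_A\le8$.
Since $\theta^2(|u|+B)\le B/4$, this gives $v^2(|u|+\delta)\le64B\omega\one_A$.
Applying Claim~\ref{claim:q} to $\zeta v$ yields
\[
\E_W[v(y-q)]\le448\zeta B\,\E_A[\omega]+2\kappa G/\zeta .
\]
Substitute this into \eqref{eq:split}, and use $b\le B\omega/2$ and
$\omega\le2h_g$. The right side is at most $57\eps\,\E_A[h_g]+17\kappa'G/\zeta$.
Finally, $\kappa'G/\zeta=\eps\eta\delta$.
\end{proof}

\paragraph{The partial predictor}
Abstain unless $i\in W$ and $|f_i|\le1/2$. Otherwise, draw $g$ uniformly from the
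$\delta/(2\nu)$ grid points in the cell containing $p_i$. Output $g$ with
probability $h_g(i)/3$, and abstain with the remaining probability.

For a grid point $g$ in a cell $I$, and with $A$ as in Claim~\ref{claim:f},
\[
\mu(S,\{g\})=\frac{2\nu}{3\delta}\E_A[h_g],\qquad
\err(S,\{g\})=\frac{2\nu}{3\delta}\E_A[h_g(y-g)] .
\]
Hence $|\err(S,\{g\})|\le57\eps\,\mu(S,\{g\})+12\eps\eta\nu$. To use only $O(L)$
coins, round the acceptance probabilities up by $O(\nu^5)$. This preserves
\eqref{eq:valid}, because $\eps\eta\nu\ge\nu^2$.

An individual in $W\setminus W^+$ with $|f_i|\le1/2$ has $h_g\ge1/8$ for every
$g$ in its cell, and so receives a prediction with probability at least $1/24$.
Together with Claim~\ref{claim:mass}, this proves (ii) and completes the proof of
Lemma~\ref{lem:stage}.\qed

\section{$\alpha$-multicalibration at nearly quadratic cost}\label{sec:weak}

It remains to prove the upper bound of Theorem~\ref{res:weak}. The saving comes
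from the freedom to discard individuals rather than whole categories. If the
errors in a group have mean $b$ and typical magnitude $\sigma$, then discarding an
$O(b/\sigma)$ fraction of the group removes the bias. We use a potential that
rewards progress at the same rate.

\begin{proof}[Proof of the upper bound in Theorem~\ref{res:weak}]
We may assume that $\alpha$ is a power of two. Each individual has a \emph{label}
$(x_i,\sigma_i)$, where $x_i\in[0,1]$ is a multiple of $\alpha$ and
$\sigma_i\in\{1,\frac12,\dots,\alpha\}$. There are $Q=O(\log(1/\alpha)/\alpha)$
labels, and $Q\log Q=O(s)$. If $N<4Q/\alpha^2\gamma$, we store a table of $p^*$
rounded to multiples of $\alpha$. This has size
$O(N\log(1/\alpha))=O(s/\alpha^2\gamma)$. So assume that $N\ge4Q/\alpha^2\gamma$.

Let $r_i=p^*_i-x_i$, and define
\[
\Phi=\E\big[r_i^2/\sigma_i+\log\sigma_i\big].
\]
We start with all labels equal to $(0,1)$, so that $\Phi\le1$. At all times,
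$\Phi\ge-\log(1/\alpha)$. A \emph{move} chooses $S\in\C_{s,\gamma}$ and a map from
labels to labels, and applies the map to the members of $S$. It costs
$s+O(Q\log Q)=O(s)$ gates. We make moves for as long as one of them lowers $\Phi$
by more than $\tau=\alpha^2\gamma/12$. The resulting circuit for $x$ has size
$O(s\log(1/\alpha)/\alpha^2\gamma)$.

Now fix $S\in\C_{s,\gamma}$, and divide it into groups by final label. For a group
with label $(v,\sigma)$, let $m$ be its size and $b$ the absolute value of its
average $r_i$. Keep every group with $b\le\alpha$. Call any other group
\emph{narrow} if its average $|r_i|$ is at most $\sigma/2$, and \emph{wide}
otherwise.

\emph{Narrow groups.} A narrow group has $\sigma>2\alpha$, so we may halve
$\sigma$. Since $r_i^2\le|r_i|$, this lowers $\Phi$ by at least $m/2N$. One move
can do so for all narrow groups. Hence they have at most $2\tau N$ members in
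total, and we discard them.

\emph{Wide groups.} In a wide group, we may shift $v$ toward the average of $p^*$
by the largest multiple $b'$ of $\alpha$ with $b'\le b$. This lowers $\Phi$ by
$m(2bb'-b'^2)/\sigma N\ge m\alpha b/\sigma N$. Again one move can do so for all
wide groups, so
\[
\sum_{\text{wide groups}}mb/\sigma\le\tau N/\alpha .
\]
Consider a wide group, and assume by symmetry that $\sum r_i=mb>0$. Discard
members in decreasing order of $r_i$ until the remaining sum is at most $0$. Only
members with $r_i>0$ are discarded. The positive $r_i$ add up to at least
$m\sigma/4$, so the largest $j$ of them add up to at least $j\sigma/4$. Hence we
discard at most $4mb/\sigma+1$ members, and the remaining sum lies in $(-1,0]$. If
at least $1/\alpha$ members remain, their average error is at most $\alpha$ in
absolute value. Otherwise we discard them too.

The total number of discarded members of $S$ is at most
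\[
2\tau N+4\tau N/\alpha+2Q/\alpha\ \le\ \alpha\gamma N\ \le\ \alpha|S| .
\]
In every remaining group, the average of $p^*$ is within $\alpha$ of the
prediction. The same then holds for each union of groups with a common
prediction. So $x$ is $\alpha$-multicalibrated.
\end{proof}

\end{document}
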